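# The Order-Theoretic Structure of Admissible Geometric Concept Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which geometric concept languages can be learned with finite boundary sets. Gunter, Ngair, Panangaden and Subramanian proved that their properties $\mathcal{MW}$ and $\mathcal G$ are sufficient for a language to be admissible. We prove a converse for languages defined by polynomial inequalities. Such a family extends to an admissible Borel language of finite VC dimension if, and only if, it lies in the restriction of a polynomially defined language having these two properties. This happens exactly when membership is decided by a fixed number of comparisons between a function of the instance and a function of the concept. The boundary sets can then be kept to polynomial size. In particular, no admissible Borel language of finite VC dimension contains the half-planes or the unit disks. We also show that our criterion, and admissibility itself, are decidable for polynomially defined languages.

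## 1 Introduction

The starting point of this paper is a contrast between two languages for regions of the plane. The axis-parallel rectangles consistent with a finite set of examples always lie between finitely many most specific and finitely many most general ones. A language with this property is called *admissible*, and it supports Mitchell's version space algorithm [Mit78]. For half-planes the boundary sets may be infinite or may fail to exist.

Gunter, Ngair, Panangaden and Subramanian [GNPS90] explained the first case by order theory. Their $\mathcal{MW}$ property characterizes the languages in which merging preserves finite representability. Together with a condition $\mathcal G$ on single examples, it implies admissibility. This theory was later developed into an algebra of anti-chains [GNS97]. Hirsh [Hir91] characterized the individual sets of concepts that boundary sets can represent, and Hirsh, Mishra and Pitt [HMP04] showed how to reason without boundary sets when they are too large. To our knowledge, no earlier result describes what an admissible geometric language must look like.

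Two questions remain. First, is the failure of half-planes intrinsic, or can it be repaired by adding concepts? Adding all finite and cofinite sets makes any language admissible, so we ask that the repair keep the VC dimension finite, as distribution-free learning requires [BEHW89]. Second, admissibility concerns samples of every size. Can it be tested?

We first answer the question of repair for all semialgebraic families (Theorem 10). A repair exists exactly when membership of an instance $x$ in the concept with parameter $\theta$ is a Boolean combination of inequalities $\alpha(x)<\beta(\theta)$. The added concepts may come from an arbitrary Borel family. Whenever a repair exists, one can be obtained by restricting a language with the $\mathcal{MW}$ and $\mathcal G$ properties. The sufficient condition of [GNPS90] is therefore necessary, up to the addition of concepts and instances. An example shows that this qualification cannot simply be removed.

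We then give an algorithm which decides whether a repair exists, and another which decides whether a given semialgebraic language is already admissible (Theorem 12).

Section 2 collects the results that we use. Section 3 reformulates admissibility and constructs the repair. Section 4 shows that a family which is not defined by comparisons contains a configuration that we call a linked boundary. Section 5 shows that a linked boundary rules out every repair, and deduces the classification. The algorithms are in Section 6.

## 2 Mathematical Background

We identify a set $p$ with its indicator function, so $p(x)=1$ means $x\in p$. The *VC dimension* of a family of sets is the supremum of the sizes of finite sets on which it realizes every pattern of 0's and 1's. A family of VC dimension $d<\infty$ realizes at most $(m+1)^d$ patterns on $m$ points [Sau72].

### Semialgebraic sets.

A subset of $\mathbb R^n$ is *semialgebraic* if it is a Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is, and it need not be continuous. A *Nash* map or manifold is one that is semialgebraic and analytic. We use the following facts [BCR98, vdD98].

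- Sets with first-order definitions over the real field are semialgebraic, and the first-order theory of the real field is decidable.
- A semialgebraic set has a finite decomposition into cells, on each of which finitely many given semialgebraic functions are continuous. The fibres of a cell over its initial coordinates are cells. Cells are semialgebraically homeomorphic to Euclidean spaces, compatibly with projection to initial coordinates.
- Semialgebraic bijections preserve dimension.
- A semialgebraic set is a finite disjoint union of Nash manifolds, each Nash diffeomorphic to an open cube.
- A Nash function $\varphi$ on an open ball satisfies $F(x,\varphi(x))=0$ for some irreducible real polynomial $F$ of positive degree in its last variable.

**Definition:** A *semialgebraic family* on $U$ is given by semialgebraic sets $U\subseteq\mathbb R^n$, $\Theta\subseteq\mathbb R^m$ and $E\subseteq U\times\Theta$. Its members are the sets $E_\theta=\{x\mid (x,\theta)\in E\}$ for $\theta\in\Theta$. A family on $U$ is *Borel* if it is the set of sections of a Borel subset of $U\times\Lambda$ for some Polish space $\Lambda$. □

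Every semialgebraic family has finite VC dimension [GJ95].

### Baire category.

A property holds for *generic* points of an open set if it fails only on a meagre subset. We need the following facts about Polish spaces; see §8 and Theorems 16.1, 18.1 and 21.6 of [Kec95].

**BC1.** Analytic and coanalytic sets have the Baire property. A non-meagre set with this property is comeagre in some non-empty open set. If finitely many such sets cover an open set $\Omega$, then they are comeagre in respective open subsets of $\Omega$, possibly empty, whose union is dense in $\Omega$.

**BC2.** The preimage of a meagre set under a continuous open map is meagre.

**BC3** (Kuratowski–Ulam). A subset of a product with the Baire property is meagre if and only if its generic section is meagre. Sections may be taken in either direction.

**BC4.** If $A\subseteq X\times Y$ is Borel and $V\subseteq Y$ is open, then $\{x\mid A_x\cap V\text{ is non-meagre}\}$ is Borel.

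**BC5** (from the Jankov–von Neumann theorem). If a Borel set $A\subseteq X\times\Lambda$ has comeagre projection on $X$, there is a Borel map $\lambda:X\to\Lambda$ with $(x,\lambda(x))\in A$ for generic $x$.

### Tame pairs.

The last two facts are needed only in Section 6. A *tame pair* consists of a real closed field $K$ and a proper real closed subfield $k$, such that each element of $K$ bounded in absolute value by an element of $k$ is infinitesimally close, relative to $k$, to an element of $k$. Every proper real closed extension of $\mathbb R$ gives a tame pair.

**TP1.** The first-order theory of tame pairs is complete [DL95]. Being recursively axiomatized, it is decidable.

**TP2.** For each formula $\chi(\eta,\theta)$ of ordered fields there is a formula $\psi(\eta,\tau)$ with the following property. For each tuple $\theta$ in a real closed field $K\supseteq\mathbb R$, there is a real tuple $\tau$ such that $\chi(\eta,\theta)$ and $\psi(\eta,\tau)$ hold for the same real tuples $\eta$. This is the Marker–Steinhorn theorem [MS94] in its uniform version [CY19].

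## 3 Version Spaces

Our terminology is that of [GNPS90]. A *concept space* on a set $U$ of instances is a family $P$ of subsets of $U$ which contains $\emptyset$ and $U$, ordered by inclusion. Its *restriction* to $U'\subseteq U$ is $\{p\cap U'\mid p\in P\}$. An *interval* is a set $[s,g]=\{p\in P\mid s\subseteq p\subseteq g\}$ with $s\subseteq g$ in $P$. The *version space* of positive instances $\Gamma$ and negative instances $\Delta$ is

$$\mathcal K(\Gamma,\Delta)=\{p\in P\mid \Gamma\subseteq p,\ p\cap\Delta=\emptyset\}.$$

**Definition:** A set $C\subseteq P$ is *finitely representable* if its sets of minimal and maximal elements, called its *boundary sets*, are finite, and $C$ consists of the concepts lying between a minimal and a maximal element. The space $P$

- is *admissible* if $\mathcal K(\Gamma,\Delta)$ is finitely representable for all finite $\Gamma,\Delta$;
- has *property $\mathcal G$* if this holds for every single positive or negative instance;
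- has *property $\mathcal{MW}$* if the common upper bounds of any two concepts form a finitely representable set, and so do their common lower bounds. □

Theorem 21 of [GNPS90] states that a concept space with the $\mathcal{MW}$ and $\mathcal G$ properties is admissible.

### Admissibility.

We begin with two elementary reformulations, which hold for arbitrary concept spaces. Say that $[s,g]$ *decides* $X\subseteq U$ if $s\cap X=g\cap X$.

**Lemma 1** *A concept space $P$ is admissible if and only if, for each finite $X\subseteq U$, it is covered by finitely many intervals that decide $X$. The number of these intervals bounds the size of each boundary set of $\mathcal K(\Gamma,\Delta)$ for $\Gamma,\Delta\subseteq X$.*

**Proof:** ($\Rightarrow$) Take the intervals between boundary elements of $\mathcal K(\Gamma,X-\Gamma)$ for all $\Gamma\subseteq X$.

($\Leftarrow$) If $\Gamma,\Delta\subseteq X$, each interval of the cover is contained in $\mathcal K(\Gamma,\Delta)$ or disjoint from it. So the version space is a union of some of them. Its minimal elements are the minimal ones among their lower ends, and each of its members lies above one of these. The dual statement holds for upper ends. Finally, a version space contains every concept between two of its members. □

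These intervals resemble the brackets of empirical process theory (see [AN10]), except that their ends must be concepts. By Lemma 1, finite concept spaces are admissible, and admissibility passes to restrictions and to finite unions of spaces on the same instances.

**Example:** The axis-parallel rectangles in $(0,1)^2$, with each side open or closed, form an admissible space [GNPS90]. It remains admissible when we add the triangle $H=\{x_1+x_2<1\}$. Consider the rectangles $r_t=(0,t)\times(0,1-t)$ for $1/4<t<3/4$. All of them are common lower bounds of $H$ and $(0,3/4)^2$, and no rectangle inside $H$ contains two of them. So $\mathcal{MW}$ fails.

For the same reason, the members of $[\emptyset,H]$ that omit $(4/5,1/10)$ do not form a finitely representable set. Hence the other sufficient condition of [GNPS90], parafiniteness, also fails. □

For an ultrafilter $\mathcal U$ on $P$, put

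$$\lim\mathcal U=\{x\mid\{p\mid x\in p\}\in\mathcal U\},\qquad S_{\mathcal U}=\{s\mid [s,U]\in\mathcal U\},\qquad G_{\mathcal U}=\{g\mid[\emptyset,g]\in\mathcal U\}.$$

**Lemma 2** *A concept space $P$ is admissible if and only if, for each ultrafilter $\mathcal U$ on $P$, the set $\lim\mathcal U$ lies in the closures of both $S_{\mathcal U}$ and $G_{\mathcal U}$ in the product space $\{0,1\}^U$.*

**Proof:** ($\Rightarrow$) Given a finite $X$, one of the intervals $[s,g]$ of Lemma 1 belongs to $\mathcal U$. Then $s\in S_{\mathcal U}$ and $g\in G_{\mathcal U}$, and both agree with $\lim\mathcal U$ on $X$.

($\Leftarrow$) Suppose that no finite set of intervals deciding $X$ covers $P$. Then some ultrafilter $\mathcal U$ contains no interval deciding $X$. But if $s\in S_{\mathcal U}$ and $g\in G_{\mathcal U}$ agree with $\lim\mathcal U$ on $X$, then $[s,g]$ decides $X$ and belongs to $\mathcal U$. □

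### Comparison families.

From now on, $P$ is a semialgebraic family given by $E\subseteq U\times\Theta$.

**Definition:** A *comparison* is a set $\{(x,\theta)\mid\alpha(x)<\beta(\theta)\}$, where $\alpha:U\to\mathbb R$ and $\beta:\Theta\to\mathbb R$ are semialgebraic. A *comparison set* is a finite Boolean combination of comparisons. We call $P$ a *comparison family* if $E$ is a comparison set. □

Equations $\alpha(x)=\beta(\theta)$ and products of semialgebraic sets are comparison sets. Rectangles, unions of a fixed number of boxes, and annuli centred at the origin are comparison families. The notion is a semialgebraic version of the finite unions of sets of finite grid-complexity studied in [BCSTT21].

**Theorem 3** *Suppose $E$ is a Boolean combination of $r\ge1$ comparisons. Then there is an admissible semialgebraic concept space $Q^+$, on a set containing a copy of $U$, such that:*

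1. *$Q^+$ is a distributive lattice and has the $\mathcal{MW}$ and $\mathcal G$ properties;*
2. *its restriction $Q$ to $U$ contains $P$;*
3. *in both $Q^+$ and $Q$, each boundary set arising from $m$ instances has at most $(m+1)^{2r}$ elements.*

**Proof:** Let $\mathbb L$ be the chain of all initial segments of $\mathbb R$, including $\emptyset$ and $\mathbb R$. A comparison says that $\alpha(x)\in(-\infty,\beta(\theta))$, and its negation says that $-\alpha(x)\in(-\infty,-\beta(\theta)]$. So there are semialgebraic functions $\alpha_1,\dots,\alpha_{2r}$ and a Boolean function $F$ such that each member of $P$ has the form

$$c(L)=\{x\in U\mid F(L_1(\alpha_1(x)),\dots,L_{2r}(\alpha_{2r}(x)))=1\},\qquad L\in\mathbb L^{2r}.$$

The arguments of $F$ needed to describe $P$ have exactly $r$ ones. We may therefore choose $F$ to be monotone, with $F(0,\dots,0)=0$ and $F(1,\dots,1)=1$.

Add $2r$ disjoint copies of $\mathbb R$ to $U$, and let $Q^+$ consist of the sets $c(L)\sqcup L_1\sqcup\dots\sqcup L_{2r}$ for all $L\in\mathbb L^{2r}$. This is a semialgebraic concept space satisfying 2. It is order-isomorphic to $\mathbb L^{2r}$, so it is a distributive lattice and has property $\mathcal{MW}$.

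Let $X$ be a set of $m$ instances. Membership of these instances depends on $L_i$ only through its trace on at most $m$ real numbers. There are at most $m+1$ such traces, and each is attained by a least and a greatest initial segment. So $Q^+$ is covered by at most $(m+1)^{2r}$ intervals deciding $X$. The same holds for $Q$. Lemma 1 gives admissibility, property $\mathcal G$, and 3. □

## 4 Linked Boundaries

Consider a point on the boundary of a concept. We may slide the point along the boundary, or move the concept while keeping the point on its boundary. On the side of a rectangle, neither move changes one of the coordinates of the point. For half-planes, a few moves reach every nearby position. In this section we show that the second behaviour occurs somewhere in every family that is not a comparison family.

**Definition:** Let $h,h'$ be maps on a space $Z$. A *walk* is a finite sequence of points in which each step preserves the value of $h$ or the value of $h'$. The pair $(h,h')$ is *$N$-linked* if each neighbourhood $V$ of each point $z$ contains a neighbourhood $V'$ of $z$, any two of whose points are joined by a walk in $V$ of at most $N$ steps. □

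**Definition:** A function $f$ from a Euclidean space to $\{0,1\}$ is *singular* at $y$ if $\{y'\mid f(y')\ne f(y)\}$ is non-meagre in every neighbourhood of $y$. □

If $f$ is not singular at $y$, then it takes the value $f(y)$ generically near $y$. Hence *$f$ is locally constant on its set of non-singular points*. A semialgebraic set is non-meagre exactly when it contains a ball, so singularity is a first-order condition on semialgebraic functions.

**Definition:** A *linked boundary* of $P$ consists of a non-empty locally closed semialgebraic set $Z$, Euclidean spaces $Y$ and $B$, and semialgebraic maps

$$\xi:Z\to Y,\qquad \pi:Z\to B,\qquad \iota:Y\to U,\qquad \vartheta:B\to\Theta$$

such that:

L1. $\xi$ and $\pi$ are continuous and open, and $(\xi,\pi)$ is $N_0$-linked for some $N_0$;

L2. for each $z\in Z$, the function $y\mapsto E_{\vartheta(\pi(z))}(\iota(y))$ is singular at $\xi(z)$. □

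### Paths and walks.

The first lemma passes from connected level sets to paths that respect inequalities. This idea appears in the theory of semi-monotone sets [BGV13]. We need only a weak form, in which a path may leave the piece that contains its ends.

**Lemma 4** *Let $\gamma:A\to\mathbb R^e$ and $f_1,\dots,f_h:A\to\mathbb R$ be continuous semialgebraic maps. There is a finite semialgebraic partition of $A$ with the following property. Any $x,x'$ in the same piece with $\gamma(x)=\gamma(x')$ are joined by a path in $A$ on which $\gamma$ is constant and $f_i\ge\min(f_i(x),f_i(x'))$ for all $i$.*

**Proof:** We use induction on $h$, for all $A$ and $\gamma$ at once. For $h=0$, decompose $\{(\gamma(x),x)\mid x\in A\}$ into cells. Their fibres are path-connected.

For $h>0$, first apply the hypothesis to $A$, the map $(\gamma,f_h)$ and $f_1,\dots,f_{h-1}$. Then subdivide each resulting piece $A'$ by applying the hypothesis to $A'$, the map $\gamma$ and $f_1,\dots,f_{h-1}$.

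Let $x,x'$ lie in one of the final pieces, with $\gamma(x)=\gamma(x')$, and put $m_i=\min(f_i(x),f_i(x'))$. They are joined by a path in $A'$ on which $\gamma$ is constant and $f_i\ge m_i$ for $i<h$. If $f_h$ falls below $m_h$ on this path, let $u,u'$ be its first and last points with $f_h=m_h$. These lie in $A'$ and have the same value of $(\gamma,f_h)$. So they are joined by a path in $A$ on which $(\gamma,f_h)$ is constant and $f_i\ge m_i$ for $i<h$. Substitute this path for the part between $u$ and $u'$. □

The second lemma adapts the proof of Chow's theorem given by Krener [Kre74]. The observation that the resulting quotient is algebraic is in the spirit of Campana's quotient by chains [Cam81].

**Lemma 5** *Let $h,h'$ be Nash submersions from a non-empty open semialgebraic set $Z\subseteq\mathbb R^d$ to Euclidean spaces. There are an open ball $Z'\subseteq Z$ and a Nash map $\Phi$ from $Z'$ to a Euclidean space such that:*

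1. *$\Phi$ is constant on the fibres of $h|Z'$ and of $h'|Z'$;*
2. *each neighbourhood $V$ of each $z\in Z'$ contains a neighbourhood $V'$ of $z$ in which any two points with the same value of $\Phi$ are joined by a walk in $V$ of at most $2d$ steps.*

**Proof:** After shrinking $Z$, choose analytic vector fields $X_1,\dots,X_a$ consisting of a frame for $\ker dh$ and a frame for $\ker dh'$. These fields and their iterated brackets span a subspace at each point. On the open set where its dimension $\rho$ is greatest, they give an involutive analytic distribution. By the theorem of Frobenius, near some point $z_0$ this distribution is $\ker d\Phi$ for an analytic submersion $\Phi$.

Let $S$ be an affine subspace through $z_0$ complementary to $\ker d\Phi(z_0)$. Composing with a local inverse of $\Phi|S$, we may assume that $\Phi$ takes values in $S$ and is the identity on $S$. By the local normal form for submersions, 1 holds on a small ball $Z_1$ about $z_0$.

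To prove 2, fix $z\in Z_1$ and $V$. We claim that for each $l\le\rho$ there are indices $j_1,\dots,j_l$ such that

$$(\tau_1,\dots,\tau_l)\mapsto \exp(\tau_lX_{j_l})\circ\dots\circ\exp(\tau_1X_{j_1})(z)$$

has rank $l$ at a point as close to $0$ as we please. This is trivial for $l=0$. If it holds for some $l<\rho$, then a small neighbourhood of that point is mapped onto an $l$-dimensional submanifold. Were all the $X_j$ tangent to this submanifold, their brackets would be too, contrary to $l<\rho$. Appending the flow of a field that is somewhere not tangent gives rank $l+1$.

For $l=\rho$, write $F_\tau$ for the composite flow and $\tau^0$ for the point of full rank. The map

$$(u,\tau)\mapsto (u,\,F_{\tau^0}^{-1}(F_\tau(u)))$$

takes values in the $(d+\rho)$-dimensional manifold $\{(u,v)\mid\Phi(u)=\Phi(v)\}$. It has rank $d+\rho$ at $(z,\tau^0)$, where its value is $(z,z)$. So every neighbourhood of $(z,\tau^0)$ covers a neighbourhood of $(z,z)$ in that manifold. Each of the $2\rho$ flows preserves $h$ or $h'$. The intermediate points stay in $V$ if $\tau^0$ and the neighbourhood are small. This proves 2.

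Finally, apply 2 with $z=z_0$ and $V=Z_1$. Together with 1, it shows that, for $u,v$ near $z_0$, we have $\Phi(u)=\Phi(v)$ exactly when a walk of at most $2d$ steps in $Z_1$ joins them. This relation is semialgebraic, and $\Phi(u)$ is the unique point of $S$ near $z_0$ that is related to $u$. Hence $\Phi$ is Nash on a smaller ball $Z'$. □

### Finding a linked boundary.

**Theorem 6** *A semialgebraic family with no linked boundary is a comparison family.*

**Proof:** We show, by induction on $\dim C$, that $E\cap C$ is a comparison set for every comparison set $C$. This is trivial when $C$ is empty, and $C=U\times\Theta$ gives the theorem.

*Coordinates.* Every comparison set is a finite union of sets

$$\{(x,\theta)\in A\times A'\mid \gamma(x)=\gamma'(\theta),\ f_i(x)>f_i'(\theta)\text{ for }i\le h\}, \tag{1}$$

where the data are semialgebraic and $\gamma,\gamma'$ take values in some $\mathbb R^e$. So assume that $C$ has this form. Decompose $\{(\gamma(x),x)\}$ and $\{(\gamma'(\theta),\theta)\}$ into cells over a common decomposition of $\mathbb R^e$, with the $f_i$ and $f'_i$ continuous on cells. It suffices to treat one pair of cells over the same base cell.

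After semialgebraic bijections, the instances are then pairs $(t,y)\in T\times Y$ and the parameters are pairs $(t,b)\in T\times B$, where $T,Y,B$ are Euclidean spaces. The set $C$ becomes an open subset of $T\times Y\times B$, which we may assume non-empty.

Let $\mathit{Sing}$ be the set of $(t,y,b)\in C$ such that membership of $(t,y',b)$ in $E$, as a function of $y'\in Y$, is singular at $y$. Partition this semialgebraic set into Nash manifolds diffeomorphic to open cubes, and let $Z$ be one of them.

*Claim: $Z$ lies in a comparison set of dimension less than $\dim C$.*

Consider the maps $(t,y)$ and $(t,b)$ on $Z$. If the first is nowhere a submersion, then its image has dimension less than $\dim(T\times Y)$, and the part of $C$ lying over this image is the required set. The same applies to the second. Otherwise, by analyticity, both are submersions on a dense open subset of $Z$. Take $Z'$ and $\Phi$ from Lemma 5. The map $t$ is also a submersion on $Z'$.

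Suppose that $d\Phi$ vanishes on $\ker dt$ throughout $Z'$. Let $Z_0$ be a connected component of a non-empty fibre $Z'\cap\{t=t_0\}$. Then $\Phi$ is constant on $Z_0$, and the maps $\xi=y$ and $\pi=b$ are submersions on $Z_0$. Walks preserve $t$, so part 2 of Lemma 5 gives L1. Since $Z_0\subseteq\mathit{Sing}$, we have L2 with $\iota(y)=(t_0,y)$ and $\vartheta(b)=(t_0,b)$. This is a linked boundary, contrary to assumption.

So at some point, a component $\varphi$ of $\Phi$ has $d\varphi\ne0$ on $\ker dt$. By part 1 of Lemma 5, near this point we can write

$$\varphi=\varphi_1(t,y)=\varphi_2(t,b).$$

Here $\varphi_1,\varphi_2$ are Nash functions on open balls, obtained by composing $\varphi$ with local sections, and $\partial\varphi_1/\partial y$ is not identically zero. Let $F(t,y,\zeta)$ and $G(t,b,\zeta)$ be irreducible polynomials, of positive degree in $\zeta$, satisfied by $\varphi_1$ and $\varphi_2$.

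The polynomial $F$ involves $y$. Otherwise $\varphi_1(t,\cdot)$ would take finitely many values for generic $t$, forcing $\partial\varphi_1/\partial y=0$. Since $G$ does not involve $y$, it is not divisible by $F$. Hence their resultant $\mathit{Res}(t,y,b)$ with respect to $\zeta$ is a non-zero polynomial. It vanishes on a non-empty open subset of $Z$, and therefore on all of $Z$.

Let $C_Z$ be the subset of $C$ on which $\mathit{Res}$, or the leading coefficient of $F$, or that of $G$, vanishes. It contains $Z$ and has smaller dimension than $C$. Where the leading coefficients are non-zero, list the complex roots of $F(t,y,\cdot)$ and of $G(t,b,\cdot)$ in lexicographic order. Their real and imaginary parts are semialgebraic functions of $(t,y)$ and of $(t,b)$ respectively, and $\mathit{Res}=0$ says that a root in the first list equals one in the second. So $C_Z$ is a comparison set, which proves the claim.

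*The remaining points.* We now have a comparison set $C'$ with $\mathit{Sing}\subseteq C'\subseteq C$ and $\dim C'<\dim C$. By induction, $E\cap C'$ is a comparison set.

Write $C-C'$ as a finite union of sets $C''$ of the form (1), using the new coordinates. We may take $\gamma$ and the $f_i$ to be continuous on $A$, and include $t$ among the components of $\gamma$. Let $A_0$ be a piece of the partition of $A$ given by Lemma 4.

Suppose that $(t,y,b)$ and $(t,y',b)$ lie in $C''$, with $(t,y),(t,y')\in A_0$. By Lemma 4 they are joined by a path in $C''$ on which $t$ and $b$ are constant. This path avoids $\mathit{Sing}$, so membership in $E$ is constant along it. Thus, on the part of $C''$ over $A_0$, membership in $E$ depends only on $(t,b)$. The intersection of this part with $E$ is therefore cut out by a semialgebraic condition on the parameter, and is a comparison set. Taking the union over all $C''$ and $A_0$ completes the induction. □

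## 5 Admissible Extensions

We now show that a linked boundary obstructs every repair. The idea is to place many instances on the boundary of a concept. Admissibility forces many nearby concepts into one interval that decides these instances. One end of that interval again has many of the instances on its boundary. By comparing the ends obtained along a walk, we find two such concepts that differ at one of a bounded number of new instances. Repeating this doubles the number of patterns each time.

### Several points on one boundary.

Until the end of the proof of Theorem 9, fix a linked boundary of $P$ and an admissible Borel concept space $Q\supseteq P$ on $U$. For $q\in Q$ and $y\in Y$, write $q[y]=q(\iota(y))$. Say that $q$ is singular at $y$ if the function $q[\cdot]$ is. By BC4, applied to a countable base of $Y$, this is a Borel condition on $y$ and the parameter of $q$.

For an integer $k\ge2$, define

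$$W=\{(z_1,\dots,z_k)\in Z^k\mid\pi(z_1)=\dots=\pi(z_k)\},\qquad a_i(z_1,\dots,z_k)=\xi(z_i).$$

The space $W$ is non-empty and Polish. Since $\pi$ and $\xi$ are continuous and open, so is each $a_i:W\to Y$.

**Lemma 7** *For $i\ne j$, the pair $(a_i,a_j)$ is $(N_0+1)$-linked.*

**Proof:** Consider a neighbourhood $W\cap\prod_l V_l$ of $(z_1,\dots,z_k)$, with each $V_l$ open. Since $\pi$ is open, we may shrink $V_i$ so that $\pi(V_i)\subseteq\pi(V_l)$ for all $l$. Take $V_i'\subseteq V_i$ as in L1. Let $u,v$ be points of the neighbourhood with $u_i,v_i\in V'_i$, and join $u_i$ to $v_i$ by a walk in $V_i$ of at most $N_0$ steps.

We lift this walk to $W$, starting from $u$. For a step that preserves $\pi$, change only coordinate $i$. This preserves $a_j$. For a step that preserves $\xi$, also move each other coordinate, within its $V_l$, to the new fibre of $\pi$. This preserves $a_i$. One further step, again preserving $a_i$, replaces the other coordinates by those of $v$. □

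Put $N=2N_0+2$, and note that $N$ does not depend on $k$. By repeating points, a walk of at most $N_0+1$ steps can be turned into one of exactly $N$ steps that preserve $a_i$ and $a_j$ alternately.

**Definition:** Let $\mathbf y$ be a tuple of $m$ points of $Y$, let $\Sigma\subseteq\{0,1\}^m$ be non-empty, and let $I\subseteq\{1,\dots,k\}$. A point $w\in W$ *supports* $(\mathbf y,\Sigma,I)$ if, for each $\sigma\in\Sigma$, some $q\in Q$ has $q[\mathbf y]=\sigma$ and is singular at $a_i(w)$ for every $i\in I$. The triple is *viable* if the points supporting it form a non-meagre set. □

For fixed $\Sigma$ and $I$, support is an analytic condition on $(w,\mathbf y)$.

### Doubling the number of patterns.

**Lemma 8** *If $(\mathbf y,\Sigma,I)$ is viable and $|I|\ge2$, then there is a viable triple $(\mathbf y',\Sigma',I')$ with*

$$|\mathbf y'|=|\mathbf y|+N+1,\qquad|\Sigma'|=2|\Sigma|,\qquad|I'|\ge |I|\cdot2^{-(N+1)|\Sigma|}.$$

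**Proof:** By BC1 and BC5, there are a non-empty open set $W_0\subseteq W$, a comeagre set $H\subseteq W_0$, and concepts $q^\sigma_w\in Q$ whose parameters are Borel functions of $w\in W_0$, with the following property. For $w\in H$ and $\sigma\in\Sigma$, the concept $q_w^\sigma$ has pattern $\sigma$ on $\mathbf y$ and is singular at $a_i(w)$ for all $i\in I$.

*Step 1: pairs near the diagonal.* Define

$$M(u,v)=\big(q_u^\sigma[a_i(v)]\big)_{\sigma\in\Sigma,\ i\in I}.$$

This is a Borel function on $W_0\times W_0$ with finitely many values. By BC1, there are finitely many open sets with dense union, on each of which $M$ is generically constant. Their closures cover the diagonal. So for one of them, say $D$, there is a non-empty open set $W_1\subseteq W_0$ such that $(w,w)\in\overline D$ for all $w\in W_1$.

For each $\delta>0$, the set of $w\in W_1$ having some $u$ at distance less than $\delta$ with $(w,u)\in D$ is open and dense in $W_1$. The same holds with the order of the pair reversed. Hence, for generic $w\in W_1$,

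$$\text{every neighbourhood of }w\text{ contains }u,v\text{ with }(w,u)\in D\text{ and }(v,w)\in D. \tag{2}$$

*Step 2: the space of walks.* Choose distinct $i_1,i_2\in I$. Put $e(l)=i_1$ for odd $l$ and $e(l)=i_2$ for even $l$. Let $\mathcal C$ be the Polish space of sequences $c=(c_0,\dots,c_N)$ in $W_1$ such that

$$a_{e(l)}(c_{l-1})=a_{e(l)}(c_l)\qquad(1\le l\le N).$$

Each projection $c\mapsto c_l$ is open. Indeed, because the $a_i$ are continuous and open, a small change in $c_l$ can be followed by small changes in its successive neighbours.

Consider the open set

$$\Omega=\{(w,c)\in W_1\times\mathcal C\mid(w,c_0)\in D,\ (c_N,w)\in D\}.$$

By BC2, a generic point of $\Omega$ satisfies

$$c_0,\dots,c_N\in H\qquad\text{and}\qquad M(w,c_0)=M(c_N,w). \tag{3}$$

Call $w\in W_1$ *good* if $w\in H$, (2) holds, and (3) holds for generic $c$ in the section $\Omega_w$. By BC3, a generic $w\in W_1$ is good. For good $w$, Lemma 7 and (2) show that the constant sequence $(w,\dots,w)$ lies in the closure of $\Omega_w$.

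*Step 3: using admissibility.* Fix a good $w$. By Lemma 1, cover $Q$ by finitely many intervals that decide the images under $\iota$ of $\mathbf y$ and of the points $a_i(w)$, $i\in I$. For each assignment of one of these intervals $[s_{\sigma l},g_{\sigma l}]$ to each pair $(\sigma,l)$, consider the set of $c\in\Omega_w$ such that

$$s_{\sigma l}\subseteq q^\sigma_{c_l}\subseteq g_{\sigma l}\qquad(\sigma\in\Sigma,\ 0\le l\le N). \tag{4}$$

These finitely many sets are coanalytic and cover $\Omega_w$. By BC1, we can fix an assignment and an open set $O\subseteq\Omega_w$ such that $(w,\dots,w)\in\overline O$ and (4) holds for generic $c\in O$. For $i\in I$, the set $O_{il}=\{a_i(c_l)\mid c\in O\}$ is open in $Y$ and has $a_i(w)$ in its closure. We claim that

$$s_{\sigma l}[y]=0\ \text{ and }\ g_{\sigma l}[y]=1\qquad\text{for generic }y\in O_{il}. \tag{5}$$

If the first assertion fails, then $s_{\sigma l}[y]=1$ for generic $y$ in a non-empty open set $V\subseteq O_{il}$. By BC2, some $c\in O$ satisfies (3) and (4) and has $a_i(c_l)\in V$ and $s_{\sigma l}[a_i(c_l)]=1$. The larger concept $q^\sigma_{c_l}$ then has value 1 at $a_i(c_l)$ and at generic points of $V$. So it is not singular at $a_i(c_l)$, which contradicts $c_l\in H$. The second assertion is dual.

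The concepts $s_{\sigma l}$ and $g_{\sigma l}$ agree at each $a_i(w)$ with $i\in I$. By the pigeonhole principle, there is a set $I'\subseteq I$ of the required size such that, for each $(\sigma,l)$, this common value is the same for all $i\in I'$. Call the value $\varepsilon_{\sigma l}$, and put

$$t_{\sigma l}=\begin{cases}s_{\sigma l}&\text{if }\varepsilon_{\sigma l}=1,\\ g_{\sigma l}&\text{if }\varepsilon_{\sigma l}=0.\end{cases}$$

By (3) and (4), we have $t_{\sigma l}[\mathbf y]=\sigma$. By (5), the generic value of $t_{\sigma l}$ on $O_{il}$ is $1-\varepsilon_{\sigma l}$ for every $i\in I$. For $i\in I'$ its value at $a_i(w)$ is $\varepsilon_{\sigma l}$, so it is singular there.

*Step 4: splitting each pattern.* Choose $i_0\in I'$. For $c\in\mathcal C$, let $\mathbf y'(c)$ be $\mathbf y$ followed by the points

$$y_0=a_{i_0}(c_0),\qquad y_l=a_{e(l)}(c_{l-1})=a_{e(l)}(c_l)\quad(1\le l\le N).$$

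By BC2, a generic $c\in O$ satisfies (3), (4) and

$$t_{\sigma l}[a_i(c_l)]=1-\varepsilon_{\sigma l}\qquad\text{for all }\sigma,\ l\text{ and }i\in I.$$

Fix such a $c$ and any $\sigma\in\Sigma$. We show that the concepts $q_w^\sigma,t_{\sigma0},\dots,t_{\sigma N}$ do not all agree on the new points. If $\varepsilon_{\sigma,l-1}\ne\varepsilon_{\sigma l}$ for some $l$, then $t_{\sigma,l-1}$ and $t_{\sigma l}$ differ at $y_l$. Otherwise $\varepsilon_{\sigma0}=\varepsilon_{\sigma N}$, and (3) and (4) give

$$q_w^\sigma[y_0]=q^\sigma_{c_N}[a_{i_0}(w)]=\varepsilon_{\sigma N}\ne1-\varepsilon_{\sigma0}=t_{\sigma0}[y_0].$$

All of these concepts have pattern $\sigma$ on $\mathbf y$ and are singular at $a_i(w)$ for $i\in I'$. Taking two extensions of each $\sigma$, we obtain a set $\Sigma'$ of size $2|\Sigma|$ such that $w$ supports $(\mathbf y'(c),\Sigma',I')$.

*Step 5: fixing the new points.* There are finitely many possible triples $(i_0,\Sigma',I')$ with the stated sizes. For each, the set of $(w,c)\in W_1\times\mathcal C$ such that $w$ supports $(\mathbf y'(c),\Sigma',I')$ is analytic. We have shown that the union of these sets has a non-meagre section at every good $w$. By BC3, one of the sets is non-meagre. By BC3 in the other direction, it has a non-meagre section at some $c$. The corresponding triple $(\mathbf y'(c),\Sigma',I')$ is viable. □

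**Theorem 9** *If $P$ has a linked boundary, then every admissible Borel concept space on $U$ containing $P$ has infinite VC dimension.*

**Proof:** Given $j\ge1$, take $k=2^{(N+1)2^j}$. By L2, every $w\in W$ supports the triple consisting of the empty tuple, the empty pattern alone, and $\{1,\dots,k\}$. Apply Lemma 8 repeatedly. After $h\le j$ applications there are $2^h$ patterns and at least

$$k\cdot2^{-(N+1)(2^h-1)}\ge2$$

indices, so $j$ applications are possible. Hence $Q$ realizes at least $2^j$ patterns on at most $j(N+1)$ instances. Since $N$ does not depend on $j$, this exceeds every polynomial bound. □

### The classification.

We can now state the main result.

**Theorem 10** *For a semialgebraic family $P$ on $U$, the following are equivalent:*

1. *$P$ is contained in an admissible Borel concept space on $U$ of finite VC dimension;*
2. *$P$ is contained in an admissible semialgebraic concept space on $U$;*
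3. *$P$ is contained in the restriction to $U$ of a semialgebraic concept space with the $\mathcal{MW}$ and $\mathcal G$ properties;*
4. *$P$ is a comparison family;*
5. *$P$ has no linked boundary.*

*When these hold, the space in 3 can be chosen to be a distributive lattice, and the space in 2 can be chosen with boundary sets of size polynomial in the number of examples.*

**Proof:** The implications $1\Rightarrow5$, $5\Rightarrow4$ and $4\Rightarrow3$ are Theorems 9, 6 and 3. For $3\Rightarrow2$, the larger space is admissible by Theorem 21 of [GNPS90], and so is its restriction by Lemma 1. For $2\Rightarrow1$, a semialgebraic concept space has finite VC dimension, and it is Borel if we assign the empty concept to the parameters in $\mathbb R^m-\Theta$. The last assertion follows from Theorem 3. □

In particular, every admissible semialgebraic concept space satisfies 3 and 4. Also, condition 4 does not depend on how $P$ is parametrized.

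**Corollary 11** *An admissible Borel concept space on $\mathbb R^2$ has infinite VC dimension if it contains all closed half-planes, all lines, or all closed unit disks.*

**Proof:** Use coordinates $(u,a,b)$ and put $\pi=(a,b)$, so that $\ker d\pi$ is spanned by $\partial_u$.

For the half-planes $x_2\le ax_1+b$, or their boundary lines, put $\xi=(u,au+b)$. Then $\ker d\xi$ is spanned by $\partial_a-u\partial_b$, whose bracket with $\partial_u$ is $\pm\partial_b$.

For the disks with centre $(a,b)$, put $\xi=(a+u,b+f(u))$, where $f(u)=\sqrt{1-u^2}$ and $|u|<1$. Then $\ker d\xi$ is spanned by $\partial_u-\partial_a-f'(u)\partial_b$, and the bracket is $\pm f''(u)\partial_b\ne0$.

In each case the two fields and their bracket span the tangent space. They annihilate the map $\Phi$ of Lemma 5, which is therefore constant. So L1 holds on the ball $Z'$. Condition L2 holds with $\iota$ the identity, and Theorem 9 applies. □

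The bound on VC dimension cannot be dropped from Theorem 10. Adding all finite and cofinite sets to $P$ gives a Borel concept space. For each finite $X$ this space is covered by the intervals $[\Gamma,\,U-(X-\Gamma)]$ with $\Gamma\subseteq X$, so it is admissible.

## 6 Decision Procedures

For a fixed sample size, finite representability can be checked in the theory of the real field. This alone does not decide admissibility, which concerns all sample sizes at once.

**Theorem 12** *There are algorithms which, given formulas with rational coefficients defining a semialgebraic concept space $P$, decide*

1. *whether $P$ satisfies the conditions of Theorem 10;*
2. *whether $P$ is admissible.*

**Proof:** 1. Fix the shapes of the formulas for a proposed description of $E$ by comparisons, leaving their real coefficients as variables. The existence of coefficients that make the description correct is a sentence about the real field. The same is true of a proposed linked boundary, once the shapes of its formulas and $N_0$ are fixed. Test all sentences of both kinds in turn. By Theorem 10, true sentences occur in exactly one of the two kinds, so the first true sentence gives the answer.

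2. We express Lemma 2 in a tame pair. Let $K$ be an $|\mathbb R|^+$-saturated real closed extension of $\mathbb R$. For a semialgebraic set $D$, write $D(K)$ for the set defined in $K$ by the same formula. For $\theta\in\Theta(K)$, let $\mathrm{tr}(\theta)$ be the set of real $x$ with $(x,\theta)\in E(K)$.

Each $\theta\in\Theta(K)$ determines an ultrafilter of semialgebraic subsets of $\Theta$, which extends to an ultrafilter on $\Theta$. Conversely, by saturation, the semialgebraic members of any ultrafilter on $\Theta$ are determined in this way by some $\theta$. Every ultrafilter $\mathcal U$ on $P$ is the image of one on $\Theta$. If $\theta$ corresponds to $\mathcal U$, then $\lim\mathcal U=\mathrm{tr}(\theta)$, and $S_{\mathcal U}$ consists of the $E_\eta$ for which $\eta$ is real and $K$ satisfies

$$\chi(\eta,\theta):\qquad \eta\in\Theta\ \wedge\ \forall x\,\big((x,\eta)\in E\to(x,\theta)\in E\big).$$

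By the same correspondence, for semialgebraic $D\subseteq\Theta$ the closure of $\{E_\eta\mid\eta\in D\}$ in $\{0,1\}^U$ is $\{\mathrm{tr}(\eta')\mid\eta'\in D(K)\}$.

By TP2, some formula $\psi$ satisfies

$$\forall\theta\in\Theta(K)\ \exists\text{ real }\tau\ \forall\text{ real }\eta\ \big(\psi(\eta,\tau)\leftrightarrow\chi(\eta,\theta)\big).$$

This is a sentence about the pair $(K,\mathbb R)$, so by TP1 we can find such a $\psi$ by trying all formulas. The condition of Lemma 2 on $S_{\mathcal U}$ now says that, for all $\theta$ and $\tau$ related in this way,

$$\exists\eta'\in K^m\ \big(\psi(\eta',\tau)\ \wedge\ \mathrm{tr}(\eta')=\mathrm{tr}(\theta)\big).$$

Equality of traces is expressed by quantifying over real $x$. So this condition is also a sentence about the pair, and TP1 decides it. The condition on $G_{\mathcal U}$ is decided in the same way, with the implication in $\chi$ reversed. □

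## 7 Conclusions

We have classified the semialgebraic families that extend to admissible Borel languages of finite VC dimension. They are exactly the families defined by finitely many comparisons. For each of them, a finite product of chains supplies an extension with boundary sets of polynomial size. Thus, although an admissible language may lack the $\mathcal{MW}$ property, the theorem of [GNPS90] accounts for every admissible semialgebraic language once concepts and instances may be added. Both the existence of an extension and admissibility itself are decidable.

Two limitations should be noted. The proof of Theorem 9 uses the Borel hypothesis, and we do not know whether it can be removed. Also, the algorithms of Theorem 12 proceed by exhaustive enumeration, and we have given no bound on their running time.
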